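\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\car}{Carath\'eodory\ }

\title{How Many Newcomers Does It Take\\ to Merge Two Opinion Clusters?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many agents must be added to a clustered state of the continuous-time Hegselmann-Krause model on the line in order to make two clusters merge. Let $N$ agents form two clusters in proportions $a<b$, at distance $1+u$ with $a/b<u<1$, and consider \car solutions. If the opinions are independent and uniform within $N^{-\sigma}$ of the cluster values, with $0<\sigma<1$, then the least number of added agents is almost surely
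$$(1+o(1))\,\frac{b^2}{1-\sigma}\,\log\Big(\frac{bu}{a}\Big)\,\frac{N}{\log N}.$$
If $\sigma>1$, and also for exact equilibria, it is of order $N$. The same orders hold for any fixed number of clusters, provided that consecutive clusters satisfy the same distance condition and two resonances are excluded. For Krasovskii solutions, by contrast, one sliding agent can merge two consecutive exact clusters at any distance in $(1,2]$. This corrects a robustness criterion of Ceragioli and Frasca.
\end{abstract}

\section{Introduction and Preliminaries}
In bounded confidence models, individuals listen only to opinions close to their own, and a population ends up divided into clusters~\cite{HK}. The accepted explanation of the distances between these clusters is robustness: an equilibrium should be observed only if a few individuals with intermediate opinions cannot destroy it. The available criteria test an equilibrium against one added individual. In this work we count how many it can withstand.

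\subsection*{Problem Statement and Contribution}
Let us consider $N$ agents, called \emph{members}, who are grouped in clusters, and $k$ further agents, called \emph{newcomers}. All opinions obey
\begin{equation}\label{eq:HK}
\dot x_i=\eps\sum_{j:\,|x_j-x_i|<1}(x_j-x_i),\qquad \eps=\frac1N .
\end{equation}
The factor $\eps$ only fixes the unit of time. Newcomers are ordinary agents: we choose their initial opinions and have no further control.

Blondel, Hendrickx and Tsitsiklis~\cite{BHT} showed that two clusters with weights $a\le b$ resist one agent of vanishing weight if and only if their distance exceeds $1+a/b$. At distances above $2$ no agent can see both clusters. The substance of the criterion therefore lies in the distances $1+u$ with $a/b<u<1$, and this is the range we study.

Let $\kappa$ be the least number of newcomers that can merge two clusters along a \car solution. We prove that in this range $\kappa$ is at least of order $N/\log N$, whenever the width of the clusters tends to zero. Thus the one-agent criterion guarantees resistance to an almost linear number of agents, for all time. It does not guarantee resistance to a fixed small fraction of the population. For typical clusters of width $N^{-\sigma}$ with $0<\sigma<1$, the order $N/\log N$ is attained, and Theorem~\ref{th:two} gives the exact constant for two clusters. For $\sigma>1$ the order of $\kappa$ jumps to $N$. Theorem~\ref{th:many} extends these orders to nonresonant states with several clusters.

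The mechanism is a sliding mode and its imitation by \car solutions. A newcomer at distance exactly $1$ from the heavy cluster can stay there, in the Krasovskii sense, and drag the light cluster. This is not a \car motion. However, a group of newcomers can hold on to a part of the heavy cluster and release its members one at a time, as the pull of the light cluster weakens. We call this \emph{peeling}. Meanwhile the heavy cluster contracts. We show that peeling can go on until the members still held occupy an interval of length about $1/N$, which takes a time of order $\log N$. We also show that no arrangement of the newcomers can prolong the approach of the clusters beyond that time.

These are worst-case results, and the successful placements are finely tuned. For distances of $2$ or more we prove only a lower bound, for two clusters of unequal weights.

\subsection*{Related Works}
Robustness for~\eqref{eq:HK} was introduced in~\cite{BHT}. The closest work to ours is by Ceragioli and Frasca~\cite{CF}. They developed the theory of Krasovskii solutions for this model and exhibited a sliding mode. They also replaced the agent of vanishing weight by an ordinary agent, which makes it natural to count newcomers. Their robustness theorem is discussed in Section~\ref{sec:compare}. Stamoulas and Rathinam~\cite{SR} proved Lyapunov stability for a fixed population, and studied robustness in several dimensions for almost every position of one light agent. Notions of solution are compared in~\cite{PR,CFPR}. Strategic agents, whose opinions can be reset at every step, lead to a different problem, studied for instance in~\cite{Kurz}. We are not aware of an earlier threshold for a growing number of ordinary newcomers. Our proofs use two classical tools, the covering argument behind the one-sided maximal inequality and the shooting method.

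\subsection*{Notation and Preliminaries}
\subsubsection*{Solutions}
An agent \emph{sees} another if their distance is less than $1$. The \emph{mass} of a set of agents is $\eps$ times its cardinality. A \emph{\car solution} is a locally absolutely continuous function on $[0,\infty)$ that satisfies~\eqref{eq:HK} almost everywhere. For a \emph{Krasovskii solution}, the right-hand side is replaced by the convex hull of its limit values. Two agents at distance exactly $1$ then interact with a symmetric weight in $[0,1]$. Every \car solution is a Krasovskii solution. Statements on derivatives are meant almost everywhere.

We use the following facts from~\cite[Proposition~1 and Theorem~2]{CF}. Krasovskii solutions preserve the average and all strict inequalities between opinions, and the convex hull of the opinions is nonincreasing. They converge to a state in which any two opinions are equal or at least $1$ apart. In particular, along a given solution we may list the agents in one fixed nondecreasing order. A \car solution exists from every initial condition~\cite[Proposition~3.6]{PR}, and it is unique for almost every initial condition~\cite[Theorem~1]{BHT}.

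\subsubsection*{Clustered states}
Fix $K\ge2$, values $\xi_1<\dots<\xi_K$ with $u_p:=\xi_{p+1}-\xi_p-1>0$, and positive weights $a_1,\dots,a_K$ with sum $1$. Fix also a bounded open interval $\Omega$ containing all $\xi_p$. Newcomers always start in $\Omega$.

A \emph{clustered state of width $\eta$} consists of $N$ members divided into $K$ clusters, such that the $n_p$ members of cluster $p$ are within $\eta$ of $\xi_p$. We consider sequences of such states with
$$N\to\infty,\qquad n_p/N\to a_p,\qquad \eta\to0 .$$
Asymptotic notation refers to this limit and is uniform in time. A state of width $\eta=N^{-\sigma}$ is \emph{spread} if the opinions are distinct and every interval of length $\eta/N$ contains at most $N^{o(1)}$ of them. If the members of each cluster are independent and uniform on $[\xi_p-\eta,\xi_p+\eta]$, the states are almost surely spread. Indeed, by a union bound and the Borel-Cantelli lemma, these counts are eventually at most $\log N$.

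Along a solution, $X_p$ is the mean opinion of the members of cluster $p$, and $U_p=X_{p+1}-X_p-1$.

\section{Analysis and Results}
This section contains the robustness thresholds. We first collect some basic properties, then treat two clusters, and finally several clusters. The two main estimates are proved in the Appendices.

\subsection{Basic Properties}
The first lemma is a form of the bridging argument of~\cite{BHT}.

\begin{lemma}[Consensus]\label{lem:cons}
Suppose that at some time both the average opinion and some agent $z$ are at distance less than $1$ from every agent. Then every Krasovskii continuation converges to consensus. Moreover, the set of initial conditions from which all Krasovskii solutions converge to consensus is open.
\end{lemma}
\begin{proof}
Let $[x_-,x_+]$ be the convex hull of the opinions at the given time. While $z\in(x_+-1,x_-+1)$, it sees everybody and moves towards the average, which lies in the same interval. Hence $z$ stays in a compact subinterval. All limit opinions are then at distance less than $1$ from the limit of $z$, and so equal to it.

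A solution that does not converge to consensus has diameter at least $1$ at all times. If the initial conditions of such solutions converge, a subsequence converges locally uniformly to a Krasovskii solution~\cite{Fil}, whose diameter is again at least $1$. This proves openness.
\end{proof}

\begin{lemma}[Macroscopic motion]\label{lem:macro}
Let $m=k/N\to0$ and $c>0$. Consider a \car solution starting from a clustered state with $k$ newcomers, on an interval $[0,\bar T]$ where all $U_p\ge c$.
\begin{enumerate}[(i)]
\item {\rm(Cohesion).} Two members $y\le y'$ of cluster $p$ satisfy
\begin{equation}\label{eq:spacing}
\frac{d}{dt}(y'-y)\le-\eps n_p(y'-y)+\eps\,\#\{\text{newcomers seeing exactly one of them}\}.
\end{equation}
Clusters have diameter $o(1)$, members have speed $o(1)$, and $|\dot X_p|\le m$.
\item {\rm(Newcomers).} A newcomer $z$ that sees a mass $\alpha_p$ of each cluster $p$ has velocity $\sum_p\alpha_p(X_p-z)+o(1)$.
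\item {\rm(Balance).} Up to errors $o(1)$, the sum $\sum_pa_pX_p$ is constant and $X_K-X_1$ is nonincreasing.
\item {\rm(Disconnection).} If at some time an empty interval of length greater than $1$ separates clusters $p$ and $p+1$, then $U_p$ is nondecreasing afterwards, up to an error $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
While the diameters are small, each member sees its whole cluster and no other member. An agent seen by both $y$ and $y'$ contributes $-\eps(y'-y)$ to $\dot y'-\dot y$, and an agent seen by one of them contributes at most $\eps$. This gives~\eqref{eq:spacing}, which keeps the diameter below $2\eta+m/(\eps n_p)$. The rest of (i) and (ii) follows.

By symmetry of the interactions, the sum of the opinions over an initial segment of the ordering is nondecreasing. Newcomers stay in $\Omega$. Hence $\Sigma_p=\sum_{q\le p}\eps n_qX_q$ is nondecreasing, and $\Sigma_K$ is constant, up to errors $O(m)$. Since $\eps n_pX_p=\Sigma_p-\Sigma_{p-1}$, with $\Sigma_0=0$, we get (iii). In case (iv) the two sides never interact again. Then $\Sigma_p$ is constant up to $O(m)$, so that $X_p$ cannot increase and $X_{p+1}$ cannot decrease by more than $O(m)$.
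\end{proof}

\subsection{Robustness of Two Clusters}
\begin{definition}[Merging number]
The merging number $\kappa$ of a clustered state is the least $k$ with the following property. For some placement of $k$ newcomers in $\Omega$ and some \car solution, two members of different clusters have the same limit.
\end{definition}

Our main result determines $\kappa$ for two clusters.

\begin{theorem}[Sharp threshold]\label{th:two}
Let $K=2$, with weights $a<b$ and distance $1+u$, where $a/b<u<1$. For $0\le\sigma<1$ put
$$\lambda_*=\frac{b^2}{1-\sigma}\log\frac{bu}{a}.$$
\begin{enumerate}[(i)]
\item If $0\le\sigma<1$, every sequence of clustered states with $\eta\to0$ and $\eta\le N^{-\sigma}$ satisfies $\kappa\ge(\lambda_*-o(1))N/\log N$.
\item If $0<\sigma<1$ and the states are spread with $\eta=N^{-\sigma}$, then
$$\kappa=(\lambda_*+o(1))\frac{N}{\log N}.$$
\item If $\eta\le N^{-\sigma}$ with $\sigma>1$, in particular if $\eta=0$, then $cN\le\kappa\le N$ for some $c>0$ and all large $N$.
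\end{enumerate}
\end{theorem}

The lower bounds come from the next proposition, which we state for any $K$. Consider two consecutive clusters with weights $a<b$ and sizes $n_A,n_B$. By reflection we may assume that the light one is on the left. We write $A$ and $B$ both for the clusters and for their means, and set $U=B-A-1$. The members of $B$ are $y_1\le\dots\le y_{n_B}$.

\begin{proposition}[Barrier]\label{prop:barrier}
Fix $c>0$, $0<\gamma<1$ and $a/b<u_-<u_+<1$, and put $j_\pm=\lfloor u_\pm n_A\rfloor$. Let $k=o(N)$, and let $T=T_N\ge1$ satisfy
\begin{equation}\label{eq:T}
\eta\, e^{-\eps n_BT}\le N^{-1-5\gamma}.
\end{equation}
Consider a \car solution on $[0,\bar T]$, with $\bar T=\bar T_N\le\infty$, along which all $U_p\in[c,1-c]$ and the following hold.
\begin{enumerate}[(H1)]
\item $U\ge u_-+c$ at all times, and $U\ge u_++c$ for $t\le T+1$.
\item Newcomers within $c$ of $B-2$ move in one fixed direction with speed at least $c$.
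\item Among the newcomers within $c$ of $B+1$, either those seeing $y_{j_+}$ always move left with speed at least $c$, or those not seeing $y_{j_-}$ always move right with speed at least $c$.
\end{enumerate}
Then $U\ge u_+-o(1)$ on $[0,\bar T]$.
\end{proposition}

In words, a level that the distance has not approached by time $T+1$ becomes a barrier. The upper bound comes from the peeling construction.

\begin{proposition}[Peeling]\label{prop:peel}
In the setting of Theorem~\ref{th:two}(ii), let $\lambda>\lambda_*$. For all large $N$ there are $k\le\lambda N/\log N$ and a nonempty open set of placements in $\Omega^k$ from which every Krasovskii solution converges to consensus.
\end{proposition}

These propositions are proved in Appendices~\ref{app:barrier} and~\ref{app:peel}.

\begin{proof}[Proof of Theorem~\ref{th:two}]
(i) Let $m=k/N\le\lambda/\log N$ with $\lambda<\lambda_*$. Choose $\gamma$ and $u_\pm$ such that
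$$a/b<u_-<u_+<u\exp\big(-\lambda(1-\sigma+6\gamma)/b^2\big).$$
Then $T=b^{-1}(1-\sigma+6\gamma)\log N$ satisfies~\eqref{eq:T}. Let $\bar T$ be the first time at which $U=(u_-+u_+)/2$. By Lemma~\ref{lem:macro}(iii), $U\le u+o(1)$ on $[0,\bar T]$.

We bound the speed of $A$. A newcomer that sees all of $B$ and some of $A$ has velocity at least $bU-a-o(1)$, which is bounded away from zero. It crosses this region at most once, in bounded time, so such newcomers displace $A$ by $O(m)$ in total. Every other newcomer contributes at most $\eps(U+o(1))$ to $\dot A$. Also, $U=u-(A-A(0))/b+o(1)$ by Lemma~\ref{lem:macro}(iii). Since $mT=O(1)$, Gronwall's inequality gives
$$U(t)\ge u\,e^{-mt/b}-o(1)\qquad\text{for }t\le\min\{T+1,\bar T\}.$$
So (H1) holds for small $c$. The velocity of a newcomer at $B-2$ is $a(1-U)+o(1)$. A newcomer near $B+1$ that sees $y_{j_+}$ is pulled left by a mass at least $b-a-o(1)$. Thus (H2) and (H3) hold for small $c$ too. Proposition~\ref{prop:barrier} shows that $\bar T=\infty$ for large $N$, and the clusters do not merge.

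(ii) This follows from (i), Proposition~\ref{prop:peel} and the existence of \car solutions.

(iii) Now~\eqref{eq:T} holds with $T=1$ and small $\gamma$. The argument in (i), with any $a/b<u_-<u_+<u$, excludes merging along every subsequence with $k=o(N)$. Hence $\liminf\kappa/N>0$. For the upper bound, put $n_B-n_A$ newcomers at the value of the light cluster and one at the midpoint, and apply Lemma~\ref{lem:cons}.
\end{proof}

\begin{corollary}[Distant clusters]\label{cor:far}
Let $K=2$, with weights $a<b$ and distance at least $2$. Every sequence of clustered states satisfies
$\kappa\ge\big(b^2\log(b/a)-o(1)\big)N/\log N$.
\end{corollary}
\begin{proof}
Fix $u'\in(a/b,1)$. A merging solution with $k=o(N)$ reaches $U=u'$ at some first time. By Lemma~\ref{lem:macro}, the members then form a clustered state of width $o(1)$ around two fixed values at distance $1+u'$, and the newcomers are in $\Omega$. Apply Theorem~\ref{th:two}(i) with $\sigma=0$, and let $u'\to1$.
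\end{proof}

\subsection{Robustness of Several Clusters}
We assume that all consecutive clusters satisfy
\begin{equation}\label{eq:range}
\frac{\min\{a_p,a_{p+1}\}}{\max\{a_p,a_{p+1}\}}<u_p<1 .
\end{equation}
We call the configuration \emph{nonresonant} if, for $1<p<K$,
\begin{align*}
u_{p-1}+u_p&\ne1 &&\text{when } a_p<\min\{a_{p-1},a_{p+1}\},\\
a_{p-1}u_{p-1}+a_{p+1}u_p&\ne a_p &&\text{when } a_p>\max\{a_{p-1},a_{p+1}\}.
\end{align*}
This excludes finitely many hypersurfaces of parameters.

\begin{theorem}[Several clusters]\label{th:many}
Consider a sequence of clustered states whose configuration is nonresonant and satisfies~\eqref{eq:range}.
\begin{enumerate}[(i)]
\item For every $\delta>0$ there is $\lambda>0$ such that the following holds for large $N$. After adding at most $\lambda N/\log N$ newcomers in $\Omega$, every member stays within $\delta$ of its initial opinion for all time, along every \car solution.
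\item If the states are spread with $\eta=N^{-\sigma}$ and $0<\sigma<1$, then $\kappa$ is of order $N/\log N$.
\item If $\eta\le N^{-\sigma}$ with $\sigma>1$, then $\kappa$ is of order $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a small $\delta'>0$, and let $\bar T$ be the first time at which $U_p=u_p-3\delta'$ for some $p$. By Lemma~\ref{lem:macro}(iii), all $|U_p-u_p|\le3K\delta'$ on $[0,\bar T]$. We apply Proposition~\ref{prop:barrier} to each pair of consecutive clusters, with $u_+=u_p-2\delta'$, $u_-=u_p-4\delta'$, $\gamma=1/10$ and $T=2\log N/\min_qa_q$. Since $|\dot U_p|\le2m$, (H1) holds if $\lambda$ is small.

For (H2) and (H3) it suffices to check strict inequalities at the initial configuration, and then to take $\delta'$ and $c$ small. Write $u=u_p$. Let the cluster to the left of $A$ have weight $a'$ and distance $1+u'$ from $A$. Let the cluster to the right of $B$ have weight $b'$ and distance $1+u''$ from $B$. An absent cluster has weight zero.

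At $B-2$, the pull of $A$ is $a(1-u)>0$, and the cluster to its left is at distance $u+u'$. If $a'=0$ or $u+u'>1$, the velocity there is positive. If $u+u'\le1$ and $0<a'<a$, it is at least $au'-a'>0$ by~\eqref{eq:range}. By nonresonance, the only other case is $a'>a$ with $u+u'<1$, where the velocity is at most $a-a'u'<0$. This gives (H2).

At $B+1$, a newcomer that sees a mass $b-au$ of $B$ has velocity $au+b'u''-b$. This is negative if $b'=0$, positive if $b'>b$, and nonzero by nonresonance otherwise. The velocity decreases with the mass seen, so (H3) follows.

Hence $\bar T=\infty$ for large $N$. All distances stay within $3K\delta'$ of their nominal values and the mean is preserved up to $o(1)$, which proves (i). It also proves the lower bound in (ii). For the lower bound in (iii), take $T=1$ and $\gamma$ small: the same argument then applies whenever $k=o(N)$.

For the upper bounds, apply Theorem~\ref{th:two} to one pair of consecutive clusters, after rescaling time. Take as opinion interval a small neighborhood of $[\xi_p,\xi_{p+1}]$. The other clusters are more than $1$ away from it and never interact with this subsystem.
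\end{proof}

\section{Krasovskii and \car Solutions}\label{sec:compare}
This section shows that the lower bounds depend on the notion of solution. We use the sliding mode of~\cite[Example~1]{CF}, with clusters in place of two of the agents.

\begin{proposition}[One sliding newcomer]\label{prop:slide}
Consider an equilibrium whose clusters have width zero and are more than $1$ apart. One newcomer can merge two clusters along a Krasovskii solution if and only if two consecutive clusters are at distance at most $2$.
\end{proposition}
\begin{proof}
If all distances exceed $2$, the newcomer is within $1$ of at most one cluster. It evolves with that cluster inside their convex hull, out of reach of the others.

Conversely, let $1<B-A\le2$ and, by reflection, $n_A\le n_B$. Place the newcomer at $z=B-1$, so that $z-A=U$. Give all its links to $B$ the weight $\alpha=n_AU/(n_B+1)\in(0,1)$. Then
$$\dot A=\eps U,\qquad \dot z=\eps(\alpha n_B-n_AU)=-\eps\alpha=\dot B .$$
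This is a Krasovskii solution that slides on $B-z=1$, and
\begin{equation}\label{eq:slide}
\dot U=-\eps\Big(1+\frac{n_A}{n_B+1}\Big)U .
\end{equation}
When $U$ is small, the average of the subsystem is at distance less than $1$ from both clusters. At such a time switch to $\alpha=1$. Then $B-z$ decreases, and Lemma~\ref{lem:cons} applies to the subsystem.
\end{proof}

Theorem~3 and Corollary~4 of~\cite{CF} state that, for all Krasovskii solutions, the one-agent threshold tends to $1+n_A/n_B$ in large populations. By Proposition~\ref{prop:slide}, the threshold in that class is $2$, whatever the sizes. The sliding solution is overlooked in case ii) at the end of the Appendix of~\cite{CF}, where a newcomer at distance $1$ from $B$ is given the full attraction of $B$.

For two clusters with $a/b<u<1$, the two notions compare as follows.
\begin{itemize}
\item {\bf Exact clusters.} One newcomer suffices for a Krasovskii solution, whereas a \car solution needs a positive fraction of the population.
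\item {\bf Spread clusters.} In the construction of Appendix~\ref{app:peel}, newcomers of mass $m$ produce $\dot U=-(1+o(1))mU/b$. Per newcomer, this is the sliding law~\eqref{eq:slide}. So the sliding mode describes an ordinary solution, with transversal switchings only, over a time of order $\log N$.
\end{itemize}
We leave open the order of $\kappa$ at distances of $2$ or more, the resonant configurations, and the critical width $\sigma=1$.

\appendix

\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
We may assume $\bar T>T+1$. The members $y_{j_-},\dots,y_{j_+}$ form the \emph{block}. We put $w=y_{j_-}$ and $g_j=y_{j+1}-y_j$ for $j_-\le j<j_+$. A newcomer \emph{splits} the spacing $g_j$ when it sees exactly one of $y_j,y_{j+1}$. Below, $c'>0$ is a small constant.

The idea is as follows. A newcomer that loses sight of one member gains a speed $\eps$ away from $B$. If the block is much narrower than $\eps$, it then loses the whole block before any force can change appreciably. In doing so it stretches the block, which helps the newcomers that follow. We show that this help opens only $O(k)+o(N)$ of the spacings.

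\subsection*{Step 1: departures and stretching}
A newcomer $z$ is a \emph{left} newcomer if it precedes $w$ in the ordering, and a \emph{right} newcomer otherwise. For a left newcomer put $H_j=y_j-z-1$, so that it sees a member $y_j$ of the block exactly when $H_j<0$. Its \emph{departure time} is
$$d=\inf\{t:H_{j_-}(t)>0\}\in[0,\infty].$$
Departure times are nondecreasing from left to right.

A newcomer at $B-1$ that sees a mass $\alpha$ of $B$ has velocity $\alpha-aU+o(1)$. By (H1), $\dot H_{j_-}\ge c'$ wherever $0\le H_{j_-}\le c'$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $z$ sees $w$ at almost every time before $d$, and never after $d$. In the same way, up to time $T+1$, a left newcomer near $B-1$ that does not see $y_{j_+}$ recedes from all members of $B$ at speed at least $c'$. It therefore splits each spacing during at most one time interval, up to a null set. By (H3), right newcomers also cross each spacing at most once, at relative speed at least $c'$, on all of $[0,\bar T]$.

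Suppose that newcomer $i$ splits $g_j$ during a single interval starting at $s_i$, and approaches the exit at relative speed at least $V_i$. This interval has length at most $g_j(s_i)/V_i$. If this holds for all newcomers that split $g_j$ during $[s,t]$, then~\eqref{eq:spacing} and induction over the entry times give
\begin{equation}\label{eq:stretch}
g_j(t)\le g_j(s)\prod_i\Big(1+\frac{\eps}{V_i}\Big).
\end{equation}
On $[0,T]$ all $V_i\ge c'$, and the intervals have length $o(1)$. The same induction applied to $e^{\eps n_Bt}g_j$ gives
$g_j(T)\le g_j(0)e^{-\eps n_BT}(1+2\eps/c')^k$. By~\eqref{eq:T},
\begin{equation}\label{eq:narrow}
y_{j_+}(T)-w(T)\le N^{-1-4\gamma}.
\end{equation}

\subsection*{Step 2: a retreating front}
Call an index $J\in(j_-,j_+]$ \emph{good} if
\begin{equation}\label{eq:good}
y_J(T)-y_j(T)\le(J-j)N^{-2-3\gamma}\qquad\text{for all }j_-\le j<J .
\end{equation}
At most $N^{1-\gamma}$ indices are not good. To see this, take the largest such $J$ and an index $j$ violating~\eqref{eq:good}, remove $(j,J]$, and repeat. The removed intervals are disjoint, and~\eqref{eq:narrow} bounds their total length.

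Put $\Delta=N^{-1-\gamma}$ and $t_n=T+n\Delta$. We consider only $n$ with $t_{n+2}\le\bar T$. A newcomer is \emph{critical} at time $t$ in either of two cases:
\begin{itemize}
\item it is within $30\Delta$ of $w-2$;
\item it lies in $[w+1,w+1+30\Delta]$ and is among those whose velocity is controlled by (H3).
\end{itemize}
By (H2) and (H3), the critical times of a newcomer lie, up to a null set, in an interval of length $O(\Delta)$. Let $\nu_n$ be the number of newcomers that depart during $[t_n,t_{n+2}]$, or are critical on a subset of it of positive measure. Then $\sum_n\nu_n=O(k)$.

Let $\Lambda=\lceil4/\gamma\rceil$. Let $J_0$ be the largest good index, and $J_{n+1}$ the largest good index not exceeding $J_n-\Lambda\nu_n$. These indices exist, and
\begin{equation}\label{eq:front}
J_n\ge j_+-O(k)-N^{1-\gamma}=j_+-o(N).
\end{equation}
We prove the following statements by induction on $n$.
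\begin{description}
\item[$(P_n)$] A left newcomer with $d>t_{n+1}$ sees $y_{J_n}$ at almost every time in $[0,t_n]$.
\item[$(Q_n)$] A left newcomer with $t_{n+1}<d\le t_{n+2}$ splits each $g_j$ with $j<J_{n+1}$ during at most one interval, on which $\dot H_j\ge\eps(J_n-j)/2$.
\end{description}

If a left newcomer fails to see $y_{J_0}$ on a subset of $[0,T]$ of positive measure, then $H_{j_+}>0$ on $[T,T+1]$ by Step~1. By~\eqref{eq:narrow} it departs before $t_1$. This proves $(P_0)$.

Assume $(P_n)$ and $(Q_0),\dots,(Q_{n-1})$, and write $J=J_n$, $J'=J_{n+1}$. Take the left newcomers with $t_{n+1}<d\le t_{n+2}$, followed by the leftmost one with $d>t_{n+2}$, if there is one. We treat them from left to right. Let $z$ be the current one, and assume the conclusion of $(Q_n)$ for those already treated.

\emph{The spacings ahead of $z$.} Let $j<J'$. As long as $z$ has seen $y_{j+1}$ at almost all earlier times, so have the left newcomers that follow it. Since time $T$, the spacing $g_j$ has then been split only by right newcomers, by newcomers with $d\le t_1$, and by newcomers covered by some $(Q_i)$, $i\le n$. The first two classes contribute a factor at most $2$ to~\eqref{eq:stretch}. For the third,
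$$\sum_{i\le n}\frac{2\nu_i}{J_i-j}\le\frac2\Lambda\sum_{i\le n}\frac{J_i-J_{i+1}}{J_i-j}\le\frac2\Lambda\sum_{i\le n}\log\frac{J_i-j}{J_{i+1}-j}\le\frac\gamma2\log N .$$
Hence, at all such times $t\ge T$,
\begin{equation}\label{eq:ahead}
g_j(t)\le N^\gamma g_j(T).
\end{equation}

If $z$ sees $y_{J'}$ at almost every time up to $t_{n+2}$, there is nothing to prove for $z$. Otherwise let $\tau$ be the essential infimum of the times at which it does not. By $(P_n)$ we have $\tau\ge t_n$. By~\eqref{eq:narrow} and~\eqref{eq:ahead},
$$w(\tau)\le z(\tau)+1=y_{J'}(\tau)\le w(\tau)+\Delta .$$
The function $H_J$ has a first zero in $[t_n,\tau]$ and is negative almost everywhere before it. So there is a time $s$, less than $\Delta$ before that zero, at which~\eqref{eq:HK} holds and
$$-4\Delta\le H_J(s)<0,\qquad \dot H_J(s)>0 .$$

\emph{The speed of $z$.} Let $t\in[\tau,t_{n+2}]$, $j_-\le j<J'$ and $j_-\le l\le J'$. We claim that, almost everywhere,
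\begin{equation}\label{eq:speed}
H_{j+1}(t)\ge0\quad\Longrightarrow\quad\dot H_l(t)\ge\eps(J-j)/2 .
\end{equation}
All speeds are at most $2$, so each agent moves by at most $6\Delta$ during $[s,t_{n+2}]$. In particular $y_l(t)=y_J(s)+O(\Delta)$. We compare the sum in~\eqref{eq:HK} for $z$ at time $t$ with that for $z$ at time $s$, and the sum for $y_l$ at time $t$ with that for $y_J$ at time $s$. Neighbors common to both sums change the velocity by $O(\Delta)$ in total. Each neighbor gained or lost changes it by $\pm\eps(1+O(\Delta))$.

The agent $z$ has lost the $J-j$ right neighbors $y_{j+1},\dots,y_J$, and has gained none, since the order is fixed. This increases the relative velocity. Only three kinds of change can decrease it.
\begin{enumerate}[a)]
\item A left neighbor of $z$ is lost. It is a newcomer within $30\Delta$ of $w-2$, hence critical at time $t$.
\item A right neighbor of $y_J$ at time $s$ is not seen by $y_l$ at time $t$. It is a newcomer in $[w+1,w+1+30\Delta]$. In the first alternative of (H3) it saw $y_{j_+}$ at time $s$ and still does. In both alternatives it is critical at time $t$.
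\item A left neighbor of $y_l$ at time $t$ was not seen by $y_J$ at time $s$. It is a newcomer preceding $z$, so it departs by time $t_{n+2}$. It sees $w$ at time $t$, so it does not depart before $t_n$.
\end{enumerate}
For almost every $t$, these are at most $\nu_n$ newcomers altogether. Thus
$$\dot H_l(t)\ge\dot H_J(s)+\eps(J-j-\nu_n)-O(\Delta).$$
Since $J-j\ge\Lambda\nu_n+1$, $\Lambda\ge4$ and $\Delta=o(\eps)$, this proves~\eqref{eq:speed}.

\emph{The departure of $z$.} Take $j=J'-1$ and $l=J'$ in~\eqref{eq:speed}. The zero set of $H_{J'}$ in $[\tau,t_{n+2}]$ is null, and $H_{J'}$ stays positive once it is positive. So $H_{J'}>0$ on $(\tau,t_{n+2}]$, and all $H_l$ with $j_-\le l\le J'$ increase strictly there. Thus $z$ crosses $g_{J'-1},g_{J'-2},\dots$ in succession, with the speeds required in $(Q_n)$. By~\eqref{eq:ahead}, \eqref{eq:good} and summation by parts, crossing all of them takes at most
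$$\sum_{j_-\le j<J'}\frac{2N^\gamma g_j(T)}{\eps(J'-j)}\le2N^{-1-2\gamma}(1+\log N)<\Delta .$$
If $z$ is the leftmost newcomer with $d>t_{n+2}$, it follows that $\tau>t_{n+1}$. Then $z$, and every left newcomer after it, sees $y_{J'}$ at almost all times up to $t_{n+1}$. We have proved $(Q_n)$ and $(P_{n+1})$.

\subsection*{Step 3: conclusion}
By $(P_n)$ and~\eqref{eq:front}, at almost every time $t\le\bar T-2\Delta$, a left newcomer with $d>t+2\Delta$ sees a mass at least $au_+-o(1)$ of $B$.

Suppose that $U$ reaches $u_+-2\delta$, for a fixed $\delta>0$ and infinitely many $N$. There is an interval $[t',t'']$ on which $U\le u_+-\delta$, with $U(t')=u_+-\delta$ and $U(t'')=u_+-2\delta$. Its length tends to infinity, because $|\dot U|\le2k/N$.

On this interval, consider the left newcomers between the clusters. One that has departed moves left, and comes within $u_-/3$ of $A$ in bounded time. One that is more than $2\Delta$ from departure and sees only a part of $B$ is within $o(1)$ of $B-1$, and has velocity at least $a\delta-o(1)$. So within a time $o(1)$ each newcomer either departs or sees all of $B$. In the latter case its velocity is at least $bU-a-o(1)>0$ while it sees some of $A$, and is $b(B-z)+o(1)$ afterwards. It cannot return, and comes within $u_-/3$ of $B$ in bounded time.

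At a time $t'+O(1)$, therefore, the interval $(A+u_-/3,\,B-u_-/3)$ is empty, and its length exceeds $1$. Lemma~\ref{lem:macro}(iv) gives $U(t'')\ge U(t')-o(1)$, a contradiction.\qed

\section{Proof of Proposition~\ref{prop:peel}}\label{app:peel}
By Lemma~\ref{lem:cons}, it suffices to find one placement from which all Krasovskii solutions converge to consensus. Let the cluster values be $0$ and $1+u$. Choose $\lambda'>\lambda_*$ and $\theta>0$ with $(1+\theta)\lambda'<\lambda$. We use two groups of newcomers.
\begin{itemize}
\item The \emph{bridge} consists of $\lfloor\lambda'N/\log N\rfloor$ agents with a common opinion $z$. In this appendix $m$ denotes its mass. Note that $\eta$ is smaller than every power of $m$.
\item A group of $\lfloor\theta mN\rfloor$ agents starts at $1+u+\zeta$. The small number $\zeta>0$ is our shooting parameter.
\end{itemize}
We count the second group as part of $B$, although $y_1<\dots<y_{n_B}$ still denote the original members. In exact identities, $a$ and $b$ are the masses of $A$ and of the enlarged $B$. In limits they are the limit weights. By the choice of $\lambda'$, there is $\gamma>0$ such that
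\begin{equation}\label{eq:horizon}
T=\frac{1-\sigma-2\gamma}{b}\log N\qquad\text{satisfies}\qquad ue^{-mT/b}\to u_1\in(0,a/b).
\end{equation}

\subsection*{Step 1: the equations}
Suppose that the bridge sees all of $A$ and, in $B$, exactly $y_1,\dots,y_J$. We say that these members are \emph{held}. Put $H_j=y_j-z-1$ and $\phi=\eps\sum_{j\le J}(1+H_j)$. Then
$$\dot A=m(z-A),\qquad b\dot B=-m\phi,\qquad\dot z=\phi-a(z-A).$$
With $Y=b(B-z-1)-m$ and $v=Y-\dot z$, we have
\begin{equation}\label{eq:H}
\dot H_j=v-(b+m)H_j\quad(j\le J),\qquad\dot H_j=v+m-bH_j\quad(j>J).
\end{equation}
While $J$ is constant, differentiation gives
\begin{equation}\label{eq:v}
\begin{aligned}
\dot Y&=-m\phi-bY+bv,\\
\dot v&=-m\phi-am(z-A)-(b-a)Y+(b-a-\eps J)v+(b+m)\eps\sum_{j\le J}H_j .
\end{aligned}
\end{equation}
If $H_J$ reaches $0$ while $v>0$, the member $y_J$ is \emph{released}: $J$ decreases by one and $v$ jumps up by $\eps$. Lowering the weights of the links between $y_J$ and the bridge only increases their relative velocities. So every Krasovskii solution crosses the discontinuity at once. By~\eqref{eq:H}, no member becomes held while $v>0$. Hence the Krasovskii solution is unique as long as $v>0$.

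\subsection*{Step 2: the initial transient}
For a constant $V_0$ to be chosen, take $J(0)$ with $\eps J(0)=au+mV_0+O(\eps)$. Place $z(0)+1$ strictly between $y_{J(0)}$ and $y_{J(0)+1}$. Put $\beta=au$ and $\mu=a+\beta$.

Consider the linear system with this fixed set of held members, and differentiate it once. Uniformly for bounded $t$ and $\zeta$, the velocities divided by $m$ converge to $P$ for held members, to $P+e^{-bt}$ for the other members $y_j$, and to $V$ for the bridge, where
$$\dot P=-bP-\beta,\quad P(0)=\theta\zeta-1,\qquad\dot V=-\mu V+\beta(1+P),\quad V(0)=V_0 .$$
Thus $H_j/m$ converges in $C^1$ to $h=\int_0^t(P-V)$ for held members, and to $\tilde h=h+(1-e^{-bt})/b$ for the others. Also $v/m\to\dot h+bh$. We have $P=-\beta/b-\rho e^{-bt}$, where $\rho=1-\beta/b-\theta\zeta\in(0,1)$ for small $\zeta$. Using $a+b=1$ we get
$$\ddot h+\mu\dot h=f(t):=(b-a)\rho e^{-bt}-\beta/b .$$
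For $t>0$, $h(t)$ is strictly increasing in $\zeta$. Indeed, with $p(t)=\theta(1-e^{-bt})/b$,
$$\partial_\zeta h(t)=p(t)-\beta\int_0^te^{-\mu(t-s)}p(s)\,ds>0,$$
because $p$ is increasing and $\beta<\mu$.

Fix a small $\zeta_0>0$ for which $f(0)\ne0$. We choose $V_0$ and $t_*\ge0$ such that, for $\zeta=\zeta_0$,
\begin{equation}\label{eq:tangent}
h(t_*)=\dot h(t_*)=0,\qquad f(t_*)<0 .
\end{equation}
If $f(0)<0$, take $t_*=0$ and $V_0=P(0)$.

If $f(0)>0$, put $F(t)=\int_0^tf$ and $q=\dot h+\mu h=q(0)+F$, so that $e^{\mu t}h(t)=\int_0^te^{\mu s}q(s)\,ds$. The ratio $\int_0^te^{\mu s}F(s)\,ds\big/\int_0^te^{\mu s}ds$ tends to $0$ as $t\to0$, is positive for small $t$, and tends to $-\infty$ as $t\to\infty$. Let $t_*$ be its first maximum point, and choose $V_0$ so that $-q(0)$ is its maximum. Then $\dot h(0)<0$, $h\le0$ everywhere, $h<0$ on $(0,t_*)$, and $h(t_*)=\dot h(t_*)=0$. The concave function $q$ vanishes at $t_*$ and is positive somewhere before, so $f(t_*)<0$.

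In this second case we must check that no further member becomes held. Since $1+P\ge0$, the function $e^{\mu t}V$ is nondecreasing. As $V(t_*)=P(t_*)<0$, we have $V<0$ and $\dot V>0$ on $[0,t_*]$. There the second derivative of $\tilde h$, which is $-b(1-\rho)e^{-bt}-\dot V$, is negative. Since $\tilde h(0)=0<\tilde h(t_*)$, the function $\tilde h$ has positive slope at $0$ and is positive on $(0,t_*]$.

Now define
$$G=2aU+(b-a)Y/m,\qquad G_0=\tfrac12\min\{-f(t_*),\,au_1/b\}.$$
In the linear system, $G\to-f+(b-a)bh$. If $t_*=0$, put $t_0=0$. Otherwise take $t_0<t_*$ so close to $t_*$ that $\dot h+bh$ has negative derivative on $[t_0,t_*]$, and hence is positive at $t_0$. By~\eqref{eq:tangent}, we can choose $t_0$ and then $\zeta_-<\zeta_0<\zeta_+$ so that, for all $\zeta\in[\zeta_-,\zeta_+]$ and large $N$,
\begin{equation}\label{eq:start}
\text{no link changes during }[0,t_0],\qquad v(t_0)<G_0m/4,\qquad G(t_0)>G_0 .
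\end{equation}
If $t_*>0$, we also keep the two stated properties of $\dot h+bh$ for all these $\zeta$.

\subsection*{Step 3: the peeling phase}
The \emph{peeling phase} starts at $t_0$ and lasts while $v>0$ and $J\ge1$. We follow it up to time $T+2$. It \emph{stalls} if $v$ reaches $0$, and \emph{detaches} if $J$ reaches $0$. If $v(t_0)\le0$, it stalls at $t_0$.

After the first release, and from the start if $t_0=0$, all held members satisfy $-2\eta\le H_j\le0$, by~\eqref{eq:H}. Suppose that $v\ge m^2$ at such a time. The jumps of $v$ are positive, and $\dot v=O(1)$ between them. So $v\ge m^2/2$ during a time $4\eta/m^2$, and the phase detaches within that time. We call this a \emph{burst}.

Before any burst, we claim that $v\le G_0m/4$ and
\begin{equation}\label{eq:peel}
\begin{gathered}
B-z-1=O(m),\qquad\phi=aU+O(m),\qquad U=ue^{-mt/b}+o(1),\\
G\ge G_0,\qquad \dot v\le-G_0m/2\ \text{ between releases}.
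\end{gathered}
\end{equation}
Indeed, while $0\le v\le G_0m/4$, equation~\eqref{eq:v} gives $Y=O(m)$ and hence $\dot z=O(m)$. This yields the first two estimates and $\dot U=-mU/b+o(m)$, which yields the third. In particular the bridge keeps seeing all of $A$, and $A$ does not see $B$. Then~\eqref{eq:v} gives
$$\dot G\ge aU-bG-o(1),\qquad\dot v\le-mG+v+o(m).$$
With~\eqref{eq:start}, these imply the second line of~\eqref{eq:peel}. Finally, $v$ decreases until the first release, and after it $v<m^2$ unless a burst starts. This proves the claim.

For $\zeta=\zeta_-$ the phase stalls by time $t_0+1$, and for $\zeta=\zeta_+$ it detaches. If $t_*=0$, both facts follow from $v(0)/m\to\theta(\zeta-\zeta_0)$. Let $t_*>0$. For $\zeta_-$ we have $h<0$ on $[t_0,t_0+1]$, so there is no release, and $v$ reaches $0$ by~\eqref{eq:peel}. For $\zeta_+$ we have $h(t_0)<0<h(t_*)$, and $\dot h+bh$ is decreasing on $[t_0,t_*]$. It must therefore be positive up to and at the first zero of $h$ in this interval. So the first release starts a burst.

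\subsection*{Step 4: what happens at a stall}
\begin{lemma}\label{lem:stall}
Suppose that at a time $t_1\le T$, during the peeling phase or at its stall, $0\le v\le\eps$ and all held members satisfy $H_j\ge-3\eta$. Then the phase stalls by time $t_1+o(1)$. If moreover $t_1\ge T-1$, every Krasovskii continuation converges to consensus.
\end{lemma}
\begin{proof}
By~\eqref{eq:H} and~\eqref{eq:horizon}, the differences between held members have been multiplied by $e^{-(b+m)t_1}\ge N^{-1+\sigma+\gamma}$ since time $0$. The state is spread, so at most $N^{o(1)}$ held members have $H_j(t_1)>-N^{-2+\gamma}$. Hence there is an index $L\ge J(t_1)-N^{o(1)}$ with
\begin{equation}\label{eq:margin}
N^{-2+\gamma}\le-H_L(t_1)\le3\eta .
\end{equation}
We show that $y_L$ is not released.

Consider any Krasovskii continuation. The bridge agents may separate, so let $z$ now be the leftmost one and $\bar z$ their mean. Put
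$$H=y_L-z-1,\qquad E=B-y_L,\qquad\ell=\eps L,\qquad S=\eps\sum_{j\le L}(y_L-y_j).$$
By~\eqref{eq:peel}, $\ell=aU(t_1)+o(1)$. We work on a time interval starting at $t_1$ on which $H<0$ and
\begin{equation}\label{eq:zone}
\text{all bridge agents are within $O(m)$ of $B-1$,}\qquad U\ge U(t_1)-G_0/4 .
\end{equation}
There all bridge agents see $A$ and $y_1,\dots,y_L$. So $S$ is nonincreasing and $S\le2\eta$. Moreover
$$\dot y_L=bE-m(y_L-\bar z),\qquad\dot z\ge-a(z-A)+m(\bar z-z)+\ell(1+H)-S .$$
Since $z-A=U-E-H$, we obtain
\begin{equation}\label{eq:Q}
\dot H\le Q-(a+\ell+m)H,\qquad Q:=(b-a)E+aU-m-\ell+S .
\end{equation}
At $t_1$, the terms omitted from $\dot z$ total at most $\eps(J(t_1)-L)$. Comparison with~\eqref{eq:H} gives
$$Q(t_1)\le Q_1:=N^{-1+o(1)}+|H(t_1)| .$$

Next, $b\dot B\le-m\big(\ell(y_L-\bar z)-S\big)$ and $\dot A=m(\bar z-A)$. Therefore
$$\dot E\le-bE+m(1-\ell/b)+o(m),\qquad a\dot U\le-m\big(\ell/b-G_0/4\big)+o(m).$$
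At $t_1$ we have $bE=Y+m+o(m)$, so that
$$(b-a)\big(-bE(t_1)+m(1-\ell/b)\big)=m\big(\ell/b-G(t_1)\big)+o(m).$$
Integrating the inequality for $E$ gives
$$(b-a)\big(E(t)-E(t_1)\big)\le m(t-t_1)\big(\max\{0,\ell/b-G(t_1)\}+o(1)\big).$$
Both $G(t_1)$ and $\ell/b$ are at least $G_0$. Hence $Q(t)\le Q_1-G_0m(t-t_1)/2$, and this bound is positive only during a time $o(1)$. Integration of~\eqref{eq:Q} now yields
$$e^{(a+\ell+m)(t-t_1)}H(t)\le H(t_1)+\frac{2Q_1^2}{G_0m}\le\frac12H(t_1),$$
where the last step uses~\eqref{eq:margin}. So $H$ cannot reach $0$ while~\eqref{eq:zone} holds.

During the peeling phase there are thus at most $N^{o(1)}$ further releases. By~\eqref{eq:peel}, $v(t)\le N^{-1+o(1)}-G_0m(t-t_1)/2$, which proves the first claim.

Let $t_1\ge T-1$. By the argument for~\eqref{eq:spacing}, the enlarged cluster $B$ has diameter $O(m)$ from $t_1$ on, as long as it does not see $A$. Hence the first condition in~\eqref{eq:zone} holds while $H<0$ and no bridge agent sees all of $B$. Meanwhile $U$ decreases at a rate of order $m$. Once it has dropped by $G_0/8$, every bridge agent has velocity at least $\ell-aU-o(1)\ge aG_0/8-o(1)$, and sees all of $B$ a time $o(1)$ later. In any case, then, some bridge agent comes to see all of $B$ while~\eqref{eq:zone} still holds. This agent sees everybody. The average is within $b(1+U)+o(1)$ of every agent, and
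$$b(1+U)\le b(1+u_1)+o(1),\qquad b(1+u_1)<a+b=1 .$$
Lemma~\ref{lem:cons} gives consensus.
\end{proof}

\subsection*{Step 5: shooting}
Fix a large $N$. Let $\mathcal S$ be the set of $\zeta\in[\zeta_-,\zeta_+]$ for which the peeling phase stalls at a time not later than $T$. By Step~3, $\zeta_-\in\mathcal S$ and $\zeta_+\notin\mathcal S$. If $\zeta\notin\mathcal S$, then up to time $T$, or up to detachment, $v$ is bounded away from zero and there are finitely many releases, all transversal. These properties persist for nearby parameters. So $\mathcal S$ is closed, and $\zeta^*=\max\mathcal S<\zeta_+$.

Let $t_1$ be the stall time for $\zeta^*$, and suppose that $t_1<T-1$. Before $t_1$, the solution depends continuously on $\zeta$. If all held members have $H_j(t_1)<0$, then nearby solutions stall at nearby times, since $\dot v\le-G_0m/2$. Otherwise all held members have $H_j(t_1)\ge-2\eta$. Then nearby solutions satisfy the hypotheses of Lemma~\ref{lem:stall} just before $t_1$, and stall before $T$. In both cases $\mathcal S$ contains parameters larger than $\zeta^*$, a contradiction.

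Hence $T-1\le t_1\le T$. A release has occurred before $t_1$, since otherwise the phase would have stalled by time $t_0+1$. So Lemma~\ref{lem:stall} applies at $t_1$. For $\zeta=\zeta^*$, the Krasovskii solution is unique up to $t_1$, and all its continuations converge to consensus.\qed

\end{document}
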